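# STABLE MINIMAX CURRICULA: THE EXACT PRICE OF A TEACHER THAT LETS ITS STUDENT CONVERGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a stage of minimax curriculum learning has a well-defined outcome. In such a stage, a teacher repeatedly selects a batch by approximately maximizing loss plus submodular diversity, and a student takes a gradient step on that batch. We call the teacher *stable* if, on every convex problem, training converges to one model regardless of initialization. An exact teacher is stable. We show that the greedy teacher is stable for all batch sizes exactly when the diversity function is gross substitutes. For every other diversity function, there are quadratic losses in two dimensions on which training converges from no initial point.

We then determine the best approximation ratio of any stable teacher, deterministic or randomized, that sees the current losses and makes polynomially many value queries. For curvature $\kappa$ it is $1-W(\kappa)$, where $W$ is the Lambert function. At full curvature this is $0.4328\ldots$, against $1-1/e$ without stability. More generally, a stable teacher that secures a fraction $a$ of the hardness can secure a fraction $1-\kappa e^{a-1}$ of the diversity, and any larger fraction requires exponentially many queries. The optimum is attained by a teacher that chooses the diverse part of its batch without looking at the losses.

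## 1 INTRODUCTION

Curriculum learning (Bengio et al., 2009) and self-paced learning (Kumar et al., 2010; Jiang et al., 2014) train a model on a changing subset of the data. Minimax curriculum learning (MCL) (Zhou & Bilmes, 2018) makes that subset both hard and diverse. Let $V$ be a set of $n$ samples with losses $L_i(w)$, and let $F$ be a normalized monotone submodular function on $V$. With the diversity weight absorbed into $F$, and with weight decay $\mu>0$, one stage of MCL minimizes

$$g(w)=\frac{\mu}{2}\|w\|^2+\max_{A\subseteq V,\,|A|\le k}\Big[\sum_{i\in A}L_i(w)+F(A)\Big].\tag{1}$$

The inner maximum is intractable, so the student descends on an approximately optimal batch, usually the greedy one.

Zhou & Bilmes bound the error of the model reached at convergence in terms of the teacher's approximation ratio. They assume that convergence occurs, and argue informally that damped learning rates bring it about. Adibi et al. (2022) avoid the assumption by proving a $1-1/e$ guarantee for an average of the iterates. The teacher has also been improved: for curvature $\kappa$, the greedy ratio $(1-e^{-\kappa})/\kappa$ (Conforti & Cornuéjols, 1984) can be replaced by the optimal $1-\kappa/e$ (Sviridenko et al., 2017; Feldman, 2021).

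These results do not say whether training converges, or whether two runs reach the same model. With an exact teacher and convex losses, both properties follow from strong convexity of $g$. We ask how accurate an efficient teacher can be while keeping them.

The closest lower bounds come from mechanism design. Stability turns out to be the weak monotonicity condition of that field (Bikhchandani et al., 2006). Dobzinski (2011) and Dughmi & Vondrák (2011) show that truthful mechanisms using polynomially many value queries lose polynomial factors for submodular bidders. Their arguments use incentive constraints between different submodular functions. Stability only compares different *linear* terms for one fixed $F$, so those results do not apply, and here a constant ratio is possible. Bounded recourse under insertions (Fu et al., 2026) is a different requirement, which limits how much the selected set changes.

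### 1.1 Our Approach: Stable Teachers

We first show that a teacher is stable exactly when its expected batch is a monotone operator of the loss vector (Proposition 1). We then prove three results.

1. Greedy is either exact for all losses or prevents convergence for some losses. Gross substitutability separates the two cases (Theorem 1).
2. A stable teacher can secure fractions $a$ of the hardness and $1-\kappa e^{a-1}$ of the diversity (Theorem 2).
3. No efficient stable teacher does better, for any $a$ and $\kappa$ (Theorem 3).

The third is the main result. It does not assume that the teacher optimizes a relaxation, or that the student's update is the gradient of any function.

Several ingredients are borrowed. Theorem 1 parallels price adjustment in economics, which converges under gross substitutes (Arrow et al., 1959) and can cycle otherwise (Scarf, 1960). Theorem 2 uses the decomposition of Sviridenko et al. (2017) and the distorted continuous greedy method of Feldman (2021), stopped early. Theorem 3 hides sets of high value (Nemhauser & Wolsey, 1978; Vondrák, 2013) and of low value (Svitkina & Fleischer, 2011), and follows Dughmi & Vondrák (2011) in amplifying a gap over many instances. Its new components are a chain of functions that each look different from two nearby loss vectors, and a staircase of losses that lets us traverse the chain with arbitrarily small error.

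## 2 STABILITY AND MACHINE TEACHING

For a loss vector $\ell\in(0,\infty)^V$, write $\ell(A)=\sum_{i\in A}\ell_i$ and $G_\ell(A)=\ell(A)+F(A)$. Let $F(i|S)=F(S+i)-F(S)$. The class $\mathcal F_\kappa$ consists of the normalized monotone submodular functions of curvature at most $\kappa$, meaning that $F(i|V\setminus i)\ge(1-\kappa)F(i)$ for all $i$.

A *teacher* is a possibly randomized algorithm that receives $k$, $\ell$ and a value oracle for $F$, and returns a batch $A$ with $|A|\le k$. Like greedy, it does not remember earlier loss vectors. Any preprocessing of $F$ counts toward its queries. Its expected batch is $x_F(\ell)=\mathbb E\,\mathbf 1_A$. It has *ratio* $\alpha$ if $\mathbb E\,G_\ell(A)\ge\alpha\max_{|O|\le k}G_\ell(O)$ on every input.

A *convex problem* consists of a weight decay $\mu>0$ and convex losses $L_i:\mathbb R^d\to(0,\infty)$ with Lipschitz gradients. Given the batch $A_t$ selected for the loss vector $L(w^t)$, the student performs

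$$w^{t+1}=w^t-\eta_t\Big(\mu w^t+\sum_{i\in A_t}\nabla L_i(w^t)\Big).\tag{2}$$

Positive learning rates are *damped* if $\eta_t\to0$ and $\sum_t\eta_t=\infty$. The expected gradient is

$$\Gamma(w)=\mu w+\sum_{i\in V}x_F(L(w))_i\,\nabla L_i(w).$$

A *rest point* is a zero of $\Gamma$. For a deterministic teacher, reaching one is the convergence criterion of Zhou & Bilmes.

**Proposition 1.** *Fix a teacher, $F$ and $k$. The following are equivalent.*

*(a) Every convex problem has at most one rest point.*

*(b) Every convex problem has a point $\hat w$ to which $w^{t+1}=w^t-\eta_t\Gamma(w^t)$ converges, from every start and for all damped rates.*

*(c) For all $\ell,\ell'\in(0,\infty)^V$,*
$$\langle x_F(\ell)-x_F(\ell'),\,\ell-\ell'\rangle\ge0.\tag{3}$$

*When these hold, the sampled iteration (2) also converges to $\hat w$ in mean square. If the teacher has ratio $\alpha$, then $\alpha g(\hat w)\le\min_w g(w)$.*

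Appendix 4.1 contains the proof. A teacher with these properties is *stable*. An exact maximizer satisfies (3), as one sees by adding its optimality inequalities at $\ell$ and $\ell'$.

### 2.1 The Greedy Teacher

Define the overlap of $i$ and $j$ given $S$ by $D_S(i,j)=F(i|S)-F(i|S+j)$. It is symmetric in $i$ and $j$. We use two known facts, both surveyed by Paes Leme (2017).

- A monotone submodular $F$ is gross substitutes if and only if, for every $S$ and every three distinct elements outside $S$, the minimum of their three overlaps is attained at least twice (Reijnierse et al., 2002).
- For such $F$ and every $\ell$, running $k$ greedy steps maximizes $G_\ell$ over sets of size $k$. That is, $F$ is well-layered in the sense of Dress & Terhalle (1995).

**Theorem 1 (Greedy dichotomy).** *Let $F$ be normalized, monotone and submodular. If $F$ is gross substitutes, greedy is exact and stable for every $k$. Otherwise there are $k$, $\mu>0$ and positive strongly convex quadratic losses on $\mathbb R^2$ for which iteration (2) with the greedy teacher does not converge. This holds for every start, every way of breaking ties, and all positive rates with $\sum_t\eta_t=\infty$.*

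Appendix 4.2 contains the proof. In particular, damping does not secure the convergence hypothesis in Theorem 1 of Zhou & Bilmes.

### 2.2 A Stable Teacher

We measure hardness and diversity separately, through guarantees of the form

$$\mathbb E\,G_\ell(A)\ \ge\ a\,\ell(O)+b\,F(O)-\zeta\max_iF(i)\qquad\text{for all }\ell\text{ and all }|O|\le k.\tag{4}$$

Put $m_i=F(i|V\setminus i)$ and $f(S)=F(S)-m(S)$. Then $f$ is monotone submodular, and $f\le\kappa F$ when $F\in\mathcal F_\kappa$. Its multilinear extension $\tilde f(z)$ is the expected value of $f$ on a set containing each $i$ independently with probability $z_i$.

Given $y\in[0,1]^V$ with $\sum_iy_i=k$, randomized swap rounding returns in polynomial time a $k$-set $A$ with $\mathbb E\mathbf 1_A=y$ and $\mathbb Ef(A)\ge\tilde f(y)$ (Chekuri et al., 2010). Below, $\mathrm{Top}(v)$ denotes the indices of the $k$ largest entries of $v$, with ties broken by index.

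**Algorithm 1** Split Teacher

1. **input:** $F$, $k$, $\ell$, $a\in[0,1]$, $\zeta\in(0,1]$
2. **initialize:** $T\leftarrow\lceil2k^2/\zeta\rceil$, $\delta\leftarrow(1-a)/T$, $z^0\leftarrow0$
3. **for** $t=0,\dots,T-1$ **do**
4. &emsp;estimate $\nabla\tilde f(z^t)$ by $d^t$, averaging $\lceil4n^2/\zeta^2\rceil$ sampled marginal gains per coordinate
5. &emsp;$B_t\leftarrow\mathrm{Top}\big((1-\delta)^{T-t-1}d^t+m\big)$ and $z^{t+1}\leftarrow z^t+\delta\mathbf 1_{B_t}$
6. **end for**
7. **output:** the swap rounding of $y=z^T+a\,\mathbf 1_{\mathrm{Top}(\ell+m)}$

**Theorem 2.** *Algorithm 1 runs in time polynomial in $n$ and $1/\zeta$ and is stable. On $\mathcal F_\kappa$ it satisfies (4) with $b=1-\kappa e^{a-1}$.*

Appendix 4.3 contains the proof. Lines 2–6 do not use the losses, and stability holds for each fixed value of $z^T$. These lines can therefore be run once per stage.

### 2.3 The Limit of Stable Teaching

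Algorithm 1 never checks whether its hard samples are redundant with one another. Nevertheless, its guarantee cannot be improved.

**Theorem 3 (Main lower bound).** *Fix $\kappa\in(0,1]$, $a\in[0,1]$ and $b>1-\kappa e^{a-1}$. There are constants $C,c>0$ such that the following holds for all large $k$ and $n=Ck$. Suppose a teacher makes at most $e^{ck}$ queries per call and satisfies (4) on $\mathcal F_\kappa$ with $\zeta=1$. Then there are $F\in\mathcal F_\kappa$ and $\ell,\ell'\in(0,2]^V$ with*

$$\langle x_F(\ell)-x_F(\ell'),\,\ell-\ell'\rangle<-ck.$$

*For this $F$, some one-dimensional convex problem with $2$-Lipschitz losses and $\mu>ck$ has two rest points at distance $1$.*

Appendices 4.4 and 4.5 contain the proof. The idea is to start from a symmetric $F$, with losses arranged so that a tiny bonus on a random set draws almost all the selected hard samples into that set. We then enlarge the set in stages, making it less diverse each time. Inequality (3) prevents the teacher from leaving it. In the end the teacher's hard samples are almost entirely redundant, although a batch that is both hard and diverse exists.

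**Corollary 1.** *For $\kappa\in(0,1]$, the supremum of the ratios of stable polynomial-query teachers on $\mathcal F_\kappa$ is $1-W(\kappa)$, where $W(\kappa)e^{W(\kappa)}=\kappa$.*

Appendix 4.6 contains the proof. The gap is largest at $a=1$. Without stability one can achieve $(a,b)=(1,1-\kappa/e)$ (Sviridenko et al., 2017; Feldman, 2021). With stability, $b\le1-\kappa$. So at full curvature, an efficient stable teacher that keeps all of the hardness can guarantee no constant fraction of the diversity.

## 3 EXAMPLES AND SCOPE

| Curvature $\kappa$ | 0.1 | 0.25 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|---|
| Best efficient teacher, $1-\kappa/e$ | 0.963 | 0.908 | 0.816 | 0.669 | 0.632 |
| Greedy, $(1-e^{-\kappa})/\kappa$ | 0.952 | 0.885 | 0.787 | 0.659 | 0.632 |
| Best efficient stable teacher, $1-W(\kappa)$ | 0.909 | 0.796 | 0.648 | 0.470 | 0.433 |

Table 1: Worst-case ratios with and without stability.

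The group norm $F(A)=\sum_j\sqrt{|A\cap C_j|}$ of Jiang et al. (2014), with disjoint groups $C_j$, is gross substitutes. Three samples in one group have equal overlaps, and any other triple has at least two zero overlaps. Greedy is therefore stable for it.

The feature-based functions in the experiments of Zhou & Bilmes allow the groups to overlap, and three samples then suffice to lose convergence. Take $k=2$, $\mu=1/200$, and

$$F(A)=\sqrt{|A\cap\{1,2\}|}+\sqrt{|A\cap\{2,3\}|},\qquad L_i(w)=\ell^\circ_i+\frac1{200}\Big(\frac{5w_1^2+w_2^2}{4}+\langle v_i,w\rangle\Big),$$

with $\ell^\circ=(2,1,1.7)$, $v_1=(4,-1)$, $v_2=(2,3)$ and $v_3=(-10,-1)$. This is an instance of the construction in Appendix 4.2, so training converges from no start.

Theorem 3 has several limits.

- It concerns one stage and the teacher's ratio. It is not a lower bound on the error of the final model.
- It treats $F$ as a black box, and its constant $C$ is very large. It does not apply to special classes such as coverage functions, where convex rounding is available (Dughmi et al., 2011).
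- It does not cover teachers with memory, including the warm start of Zhou & Bilmes. Memory can restore convergence. A teacher that stores every greedy batch and returns the best stored one eventually maximizes over a fixed family, and then satisfies (3). That family, however, can depend on the initialization.

## REFERENCES

A. Adibi, A. Mokhtari, and H. Hassani. Minimax optimization: The case of convex-submodular. In *AISTATS*, 2022. arXiv:2111.01262.

K. J. Arrow, H. D. Block, and L. Hurwicz. On the stability of the competitive equilibrium, II. *Econometrica*, 27, 1959.

Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. In *ICML*, 2009.

S. Bikhchandani, S. Chatterji, R. Lavi, A. Mu'alem, N. Nisan, and A. Sen. Weak monotonicity characterizes deterministic dominant-strategy implementation. *Econometrica*, 74, 2006.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

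M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics*, 7, 1984.

S. Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In *STOC*, 2011. arXiv:1011.1830.

A. Dress and W. Terhalle. Well-layered maps: A class of greedily optimizable set functions. *Applied Mathematics Letters*, 8, 1995.

S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. In *FOCS*, 2011. arXiv:1109.1055.

M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 83, 2021. arXiv:1810.03813.

S. Fu, Q. Zhang, and D. Tao. A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.

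L. Jiang, D. Meng, S.-I. Yu, Z. Lan, S. Shan, and A. G. Hauptmann. Self-paced learning with diversity. In *NIPS*, 2014.

M. P. Kumar, B. Packer, and D. Koller. Self-paced learning for latent variable models. In *NIPS*, 2010.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3, 1978.

R. Paes Leme. Gross substitutability: An algorithmic survey. *Games and Economic Behavior*, 106, 2017.

H. Reijnierse, A. van Gellekom, and J. A. M. Potters. Verifying gross substitutability. *Economic Theory*, 20, 2002.

H. Scarf. Some examples of global instability of the competitive equilibrium. *International Economic Review*, 1, 1960.

M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42, 2017.

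Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 2011.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42, 2013.

T. Zhou and J. Bilmes. Minimax curriculum learning: Machine teaching with desirable difficulties and scheduled diversity. In *ICLR*, 2018.

## 4 APPENDIX

### 4.1 Proof of Proposition 1

*Proof.* Write $x=x_F$. A rest point is fixed by the iteration in (b), so (b) implies (a).

**(a) implies (c).** Suppose (3) fails at $\ell,\ell'$. Put

$$v=\ell'-\ell,\qquad \mu=\langle x(\ell)-x(\ell'),v\rangle>0,\qquad w_0=-\langle x(\ell),v\rangle/\mu.$$

Let $s>0$ be the smallest entry of $\ell$ and $\ell'$. Define $\rho(u)=u$ for $u\ge s$ and $\rho(u)=se^{u/s-1}$ for $u\le s$. The losses $L_i(w)=\rho(\ell_i+v_i(w-w_0))$ on $\mathbb R$ are positive, convex and $\|v\|_\infty$-Lipschitz, with Lipschitz derivatives. They satisfy $L(w_0)=\ell$ and $L(w_0+1)=\ell'$, with derivative $v$ at both points. Hence

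$$\Gamma(w_0)=\mu w_0+\langle x(\ell),v\rangle=0,\qquad\Gamma(w_0+1)=\mu w_0+\mu+\langle x(\ell'),v\rangle=0,$$

so (a) fails.

**(c) implies (b).** Let $U(w)=\Gamma(w)-\mu w$. Convexity and $x\ge0$ give

$$\langle U(w),w-w'\rangle\ge\langle x(L(w)),L(w)-L(w')\rangle.$$

Adding the same inequality with $w,w'$ exchanged, and using (3), shows that $U$ is a monotone operator. Extend it to a maximal monotone operator $\bar U$. Minty's theorem (1962) states that $\mu I+\bar U$ is onto, so $-\mu\hat w\in\bar U(\hat w)$ for some $\hat w$. Monotonicity of $\bar U$ gives

$$\langle\Gamma(w),w-\hat w\rangle\ge\mu\|w-\hat w\|^2\quad\text{for all }w.$$

Every batch gradient has squared norm at most $C'(1+\|w-\hat w\|^2)$ for some constant $C'$. So in both the expected and the sampled iteration, $e_t=\mathbb E\|w^t-\hat w\|^2$ satisfies

$$e_{t+1}\le(1-2\mu\eta_t)e_t+C'\eta_t^2(1+e_t).$$

For any $\epsilon>0$ and all large $t$, this implies $e_{t+1}-\epsilon\le(1-\mu\eta_t)(e_t-\epsilon)$. Since $\sum_t\eta_t=\infty$, we get $e_t\to0$.

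**Quality of $\hat w$.** We use the regret argument of Adibi et al. (2022). Let $w^*$ minimize $g$, and let $A$ be the batch drawn at $w$. The convex function $w'\mapsto\frac\mu2\|w'\|^2+\mathbb E\,G_{L(w')}(A)$ lies below $g$. At $w$ it has value at least $\alpha g(w)$ and gradient $\Gamma(w)$. Thus $\langle\Gamma(w),w-w^*\rangle\ge\alpha g(w)-g(w^*)$. Along the iteration in (b),

$$2\sum_{t<T}\eta_t\big(\alpha g(w^t)-g(w^*)\big)\le\|w^0-w^*\|^2+\sum_{t<T}\eta_t^2\|\Gamma(w^t)\|^2=o\Big(\sum_{t<T}\eta_t\Big).$$

As $g(w^t)\to g(\hat w)$, we conclude that $\alpha g(\hat w)\le g(w^*)$. □

### 4.2 Proof of Theorem 1

*Proof.* If $F$ is gross substitutes, greedy is exact by the facts in Section 2.1, and hence stable.

Otherwise, after relabeling, there are $S$ and $1,2,3\notin S$ with

$$D_S(1,3)<D_S(1,2)\le D_S(2,3).$$

Let $k=|S|+2$ and $0<\delta<D_S(1,2)-D_S(1,3)$. For a large constant $u$, define

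$$\ell^\circ_1=u-F(1|S),\qquad\ell^\circ_2=u-F(2|S),\qquad\ell^\circ_3=u-\delta-F(3|S).$$

Set $\ell^\circ_i=2u$ on $S$ and $\ell^\circ_i=1$ on all remaining samples.

For all $\ell$ in some neighborhood of $\ell^\circ$, greedy first takes $S$. It then takes whichever of $1,2$ has the larger $\ell_i-\ell^\circ_i$. After $1$ it takes $3$, because $\delta+D_S(1,3)<D_S(1,2)$. After $2$ it takes $1$, because $D_S(1,2)<\delta+D_S(2,3)$.

Set $v_1=(4,-1)$, $v_2=(2,3)$, $v_3=(-10,-1)$, and $v_i=0$ otherwise. Take $\mu=\epsilon$ and

$$L_i(w)=\ell_i^\circ+\epsilon\Big(\frac{5w_1^2+w_2^2}{2k}+\langle v_i,w\rangle\Big).$$

For small $\epsilon>0$, the losses are positive everywhere, and $L(w)$ lies in the above neighborhood whenever $\|w\|_\infty\le2$. The gradient for a batch $A$ is $\epsilon\big((6w_1,2w_2)+\sum_{i\in A}v_i\big)$.

Suppose $w^t\to\bar w$. Since $\sum_t\eta_t=\infty$, the $\eta$-weighted averages of the gradients tend to zero. Every sum $\sum_{i\in A}v_i$ lies in $[-10,6]\times[-2,3]$, so $\|\bar w\|_\infty<2$. For all large $t$, therefore,

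$$w^{t+1}=w^t-\epsilon\eta_t\big(6(w^t_1-\sigma_t),\,2(w^t_2-\sigma_t)\big),$$

where $\sigma_t=1$ for the batch $S\cup\{1,3\}$ and $\sigma_t=-1$ for $S\cup\{1,2\}$. Put $h_t=w_1^t-2w_2^t$. Since $v_1-v_2=(2,-4)$, we have $\sigma_th_t=|h_t|$.

Averaging again gives $\bar w_1=\bar w_2=\bar\sigma$, where $\bar\sigma$ is the limit of the weighted averages of $\sigma_t$. So $h_t\to-\bar\sigma$. If $\bar\sigma\ne0$, then $\sigma_t$ eventually has the sign opposite to $\bar\sigma$, which is impossible. Hence $\bar w=0$. But then, for all large $t$,

$$|h_{t+1}|\ge\sigma_th_{t+1}=|h_t|+\epsilon\eta_t\big(2-\sigma_t(6w_1^t-4w_2^t)\big)\ge|h_t|+\epsilon\eta_t.$$

This forces $|h_t|\to\infty$, a contradiction. □

### 4.3 Proof of Theorem 2

*Proof.* The running time is immediate from the algorithm. The entries of $z^T$ lie in $[0,1-a]$ and sum to $(1-a)k$, so $y$ can be rounded. The expected batch is $\mathbb Ez^T+a\mathbf 1_{\mathrm{Top}(\ell+m)}$. The first term does not depend on $\ell$, and $\mathrm{Top}(\ell+m)$ exactly maximizes $\ell(A)+m(A)$. Hence (3) holds.

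For the guarantee, fix $O$ and let $D=\max_iF(i)$. Following Feldman (2021), put $\omega_t=(1-\delta)^{T-t}$ and

$$\Psi_t=\omega_t\tilde f(z^t)+\langle m,z^t\rangle.$$

The second derivatives of $\tilde f$ are at most $D$ in absolute value, and $\omega_{t+1}-\omega_t=\delta\omega_{t+1}$. Therefore

$$\Psi_{t+1}-\Psi_t\ge\delta\omega_{t+1}\tilde f(z^t)+\delta\langle\omega_{t+1}\nabla\tilde f(z^t)+m,\mathbf 1_{B_t}\rangle-\delta^2k^2D.$$

Sampled marginal gains lie in $[0,D]$, so $\mathbb E\|d^t-\nabla\tilde f(z^t)\|_1\le\zeta D/2$. By the choice of $B_t$, the inner product above is in expectation at least the same inner product with $O$ in place of $B_t$, minus $\zeta D/2$. Monotonicity and submodularity give $\langle\nabla\tilde f(z),\mathbf 1_O\rangle\ge f(O)-\tilde f(z)$. Using also $\delta k^2\le\zeta/2$,

$$\mathbb E[\Psi_{t+1}-\Psi_t]\ge\delta\omega_{t+1}f(O)+\delta\,m(O)-\delta\zeta D.$$

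Since $\sum_t\delta\omega_{t+1}=1-(1-\delta)^T\ge1-e^{a-1}$, summing yields

$$\mathbb E\Psi_T\ge(1-e^{a-1})f(O)+(1-a)m(O)-\zeta D.$$

Finally, $G_\ell=\ell+m+f$ and $y\ge z^T$. By the rounding guarantee,

$$\mathbb E\,G_\ell(A)\ge a(\ell+m)(O)+\mathbb E\Psi_T\ge a\,\ell(O)+F(O)-e^{a-1}f(O)-\zeta D.$$

The bound $f(O)\le\kappa F(O)$ completes the proof. □

### 4.4 Lemmas 1 and 2

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer, and let $M=\ln(1/\epsilon)$. Choose $J\ge1$ with $\sqrt M(2\sqrt2/3)^J\le\epsilon$, and set

$$\tau=\frac{\epsilon}{J+1},\qquad B=\lceil2^JM\rceil+1,\qquad q=\lceil2B/\tau\rceil.$$

None of these constants depends on $k$. Write $\|S\|=|S|/k$.

Let $X_1,X_2,\dots$ be independent and uniform on $[0,2]$. For $0\le j\le J$, put

$$Z_j=MX_1\cdots X_j,\qquad s_j=(j+1)\tau,\qquad\psi_j(u)=\mathbb E\min\{u,\,s_j+Z_j\}.$$

Each $\psi_j$ is concave and nondecreasing, and $\psi_j(u)=u$ for $u\le s_j$. Because $\mathbb E\sqrt{X_1}=2\sqrt2/3$,

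$$\psi_0(u)=\min\{u,\tau+M\},\qquad\psi_J(1)\le s_J+\mathbb E\sqrt{Z_J}\le2\epsilon.\tag{5}$$

The first lemma places consecutive members of this sequence inside one function with diminishing returns.

**Lemma 1.** *For $0\le j<J$ there is a Lipschitz function $H_j$ on $[0,\infty)^2$ whose right partial derivatives lie in $[0,1]$ and are nonincreasing in both arguments, such that*

*(i) $H_j(u,v)=\psi_j(u)+v$ if $v\le\tau$;*

*(ii) $H_j(u,v)=\psi_{j+1}(u+v)$ if $u\le\tau$ or $v\ge B-\tau$.*

*Proof.* For $z>0$ let $\varphi_z(u)=\mathbb E\min\{u,zX_1\}$. It equals $u$ for $u\le0$ and $z-(z-u/2)_+^2/z$ for $u\ge0$. For real $u$ and $v\ge0$, define

$$K_z(u,v)=\begin{cases}\varphi_z(u+v),&u\le0,\\ z-(z-v/2)_+\,(z-v/2-u)_+/z,&u\ge0.\end{cases}$$

The two formulas agree at $u=0$. The right partial derivatives are

$$\partial_uK_z=\varphi_z'(\min\{u,0\}+v)\,\mathbf 1[u+v/2<z],\qquad\partial_vK_z=\varphi_z'(u+v)\,\mathbf 1[u+v/2<z].$$

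For $u<0$ the indicator changes nothing, since $u+v/2\ge z$ then implies $u+v>2z$. Both derivatives lie in $[0,1]$ and are nonincreasing in $u$ and $v$. These properties pass to

$$H_j(u,v)=s_j+\min\{v,\tau\}+\mathbb E\,K_{Z_j}\big(u-s_j,\,(v-\tau)_+\big),$$

whose $v$-derivative equals $1$ for $v<\tau$.

Since $K_z(u,0)=\min\{u,z\}$, property (i) holds.

For (ii), first let $u\le s_j$, which covers $u\le\tau$. If $v\le\tau$, then $u+v\le s_{j+1}$ and both sides equal $u+v$. If $v\ge\tau$, then

$$H_j(u,v)=s_{j+1}+\mathbb E\,\varphi_{Z_j}(u+v-s_{j+1})=\psi_{j+1}(u+v).$$

Now let $u>s_j$ and $v\ge B-\tau$. Then $v-\tau\ge2^JM\ge2Z_j\ge Z_{j+1}$. So $H_j(u,v)=s_{j+1}+\mathbb EZ_j$ and $\psi_{j+1}(u+v)=s_{j+1}+\mathbb EZ_{j+1}$. Both expectations equal $M$. □

For $R\subseteq U\subseteq V$, call a set $S$ *blind to $R$ in $U$* if

$$\|S\cap R\|\le\tau\qquad\text{or}\qquad\|S\cap(U\setminus R)\|\ge B-\tau.$$

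**Lemma 2.** *Fix $U$, $F$ and $\ell$. Let $R$ contain each element of $U$ independently with probability at most $1/q$. Suppose $F^R$ agrees with $F$ on every set blind to $R$ in $U$. Run a teacher making at most $Q$ queries on $(F,\ell)$ and on $(F^R,\ell)$, with the same coins. With probability at least $1-(Q+1)e^{-\tau k/6}$, both runs return the same $A$, and $F^R(A)=F(A)$.*

*Proof.* Fix $S$. Let $S'=S\cap U$ if this set has at most $Bk$ elements, and otherwise let $S'$ be a fixed subset of it of size $Bk$. Then $\mathbb E|S'\cap R|\le\tau k/2$. By the Chernoff bound, $\|S'\cap R\|\le\tau$ except with probability $e^{-\tau k/6}$. On that event $S$ is blind, in either case.

Now fix the coins. The queries and output of the run on $F$ are at most $Q+1$ sets that do not depend on $R$. If all of them are blind, the run on $F^R$ is identical. A union bound finishes the proof. □

### 4.5 Proof of Theorem 3

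*Proof.* Let $\theta=e^{a-1}$. Choose $\epsilon$ in Section 4.4 so small that

$$b(1-\epsilon)>1-\kappa\theta+14\epsilon.\tag{6}$$

Set

$$p_j=q^{\,j-J-1},\qquad N=\Big\lceil\frac{2(J/\epsilon)^J}{\epsilon^3}\Big\rceil,\qquad P=\Big\lceil\frac{2}{\epsilon p_0}\Big\rceil,\qquad c=\min\Big\{\frac{\kappa\theta}{N},\frac{\tau}{12}\Big\}.$$

Let $V$ be the disjoint union of levels $V_0,\dots,V_N$ with $|V_r|=4qkP^{N-r}$. Then $n=Ck$ for a constant $C$. Give each $i\in V_r$ the height $h_i=r/N$. Throughout, $o(1)$ refers to $k\to\infty$. With $Q\le e^{ck}$, the failure probability in Lemma 2 is $o(1)$.

Write $\bar x_F=x_F/k$, and let $\bar x_F(\ell)[S]$ be the sum of its entries over $S$. This vector is nonnegative with total mass at most $1$. Suppose, for a contradiction, that

$$\langle\bar x_F(\ell)-\bar x_F(\ell'),\ell-\ell'\rangle\ge-c\qquad\text{for all }F\in\mathcal F_\kappa\text{ and }\ell,\ell'\in(0,2]^V.\tag{7}$$

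Relabeling the samples by a uniformly random permutation before each call preserves (4), (7) and the query bound. We may therefore assume that, when $F(S)$ depends only on $|S|$, samples with equal losses are selected with equal probability.

**The functions.** For a normalized monotone submodular $f$ with singleton values at most $1/k$, define

$$\Phi[f](S)=(1-\kappa)|S|+\kappa k\min\{1-\epsilon,\,1-e^{-f(S)}\}.$$

A nondecreasing concave function of a monotone submodular function is submodular. All marginal gains of $\Phi[f]$ lie in $[1-\kappa,1]$, so $\Phi[f]\in\mathcal F_\kappa$. Moreover, $\Phi[f](S)$ depends on $f(S)$ only through $\min\{f(S),M\}$.

Give the samples independent uniform labels in $[0,1]$, and let $Y_j$ consist of those with label at most $p_j$. Thus $Y_0\subseteq\dots\subseteq Y_J$. Define $F_j=\Phi[f_j]$ for $j\le J$ and $\hat F_j=\Phi[\hat f_j]$ for $j<J$, where

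$$f_j(S)=\|S\setminus Y_j\|+\psi_j(\|S\cap Y_j\|),$$

$$\hat f_j(S)=\|S\setminus Y_{j+1}\|+H_j\big(\|S\cap Y_j\|,\ \|S\cap(Y_{j+1}\setminus Y_j)\|\big).$$

By Lemma 1, all of these functions $F_j,\hat F_j$ belong to $\mathcal F_\kappa$. By (5), $F_0=\Phi[\|\cdot\|]$, which depends only on $|S|$ and is not random.

Lemma 2 applies in each of the following situations, for any loss vector determined by the set we condition on.

| | Condition on | $U$ | $R$ | $F^R$ | $F$ |
|---|---|---|---|---|---|
| (I) | $Y_{j+1}$ | $Y_{j+1}$ | $Y_j$ | $\hat F_j$ | $F_{j+1}$ |
| (II) | $Y_j$ | $V\setminus Y_j$ | $Y_{j+1}\setminus Y_j$ | $\hat F_j$ | $F_j$ |
| (III) | nothing | $V$ | $Y_J$ | $F_J$ | $F_0$ |

In each row, the elements of $U$ belong to $R$ independently with conditional probability at most $1/q$. Agreement on blind sets in (I) is Lemma 1(ii). In (II) and (III), the case $\|S\cap R\|\le\tau$ follows from Lemma 1(i) and from $\psi_J(u)=u$ for $u\le\tau$, respectively. In the other case, both arguments of $\Phi$ are at least $B-\tau\ge M$ at $S$.

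**The losses.** Put $\ell^\gamma=\epsilon\mathbf 1+\gamma h$, and let

$$\Lambda(\gamma)=\langle\bar x_{F_0}(\ell^\gamma),h\rangle\in[0,1].$$

Cut $[\kappa\theta,\kappa\theta+2\epsilon]$ into $1/\epsilon$ intervals of length $2\epsilon^2$. The increments of $\Lambda$ across them sum to at most $1$. So the midpoint $\gamma$ of some interval satisfies

$$\Lambda(\gamma+\epsilon^2)\le\Lambda(\gamma-\epsilon^2)+\epsilon.\tag{8}$$

Fix this $\gamma$, and define

$$t_j=\frac\gamma N\Big(\frac J\epsilon\Big)^j,\qquad\ell^{(j)}=\ell^\gamma+t_j\mathbf 1_{Y_j},\qquad\pi_j=\mathbb E\,\bar x_{F_j}(\ell^{(j)})[Y_j].$$

We have $c\le t_0\le\dots\le t_J\le\epsilon^3$, and every loss vector used below lies in $(0,2]^V$.

**Step 1: the selected hard samples lie in $Y_0$.** Let $\xi=\bar x_{F_0}(\ell^{(0)})$. Apply (7) to $F_0$ at $\ell^{(0)}$ and $\ell^{\gamma-\epsilon^2}$. Their difference is $\epsilon^2h+t_0\mathbf 1_{Y_0}$, so

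$$\langle\xi,h\rangle\ge\Lambda(\gamma-\epsilon^2)-\frac{t_0+c}{\epsilon^2}\ge\Lambda(\gamma-\epsilon^2)-2\epsilon.$$

The bonus $t_0=\gamma/N$ is exactly the loss gap between adjacent levels. For $r\ge1$, the samples of $V_r\setminus Y_0$ and $V_{r-1}\cap Y_0$ therefore have equal losses, and hence equal entries in $\xi$. By the Chernoff bound, with probability $1-o(1)$,

$$|V_{r-1}\cap Y_0|\ge p_0|V_{r-1}|/2\ge|V_r|/\epsilon\qquad\text{for all }r\ge1.$$

On this event $\xi[V_r\setminus Y_0]\le\epsilon\,\xi[V_{r-1}\cap Y_0]$. Summing over $r$ shows that $\xi$ has mass at most $\epsilon$ outside $V_0\cup Y_0$. Since $h\le1$ and $h=0$ on $V_0$, we get $\langle\xi,h\rangle\le\xi[Y_0]+\epsilon$. Thus

$$\pi_0\ge\Lambda(\gamma-\epsilon^2)-3\epsilon-o(1).\tag{9}$$

**Step 2: the teacher cannot leave the growing set.** For $j<J$, let $\xi=\bar x_{\hat F_j}(\ell^{(j)})$ and $\xi'=\bar x_{\hat F_j}(\ell^{(j+1)})$. Inequality (7) for $\hat F_j$ reads

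$$t_{j+1}\big(\xi'[Y_{j+1}]-\xi[Y_{j+1}]\big)-t_j\big(\xi'[Y_j]-\xi[Y_j]\big)\ge-c.$$

Since $\xi[Y_{j+1}]\ge\xi[Y_j]$, it follows that

$$\xi'[Y_{j+1}]\ge\xi[Y_j]-\frac{t_j+c}{t_{j+1}}\ge\xi[Y_j]-\frac{2\epsilon}J.$$

The vector $\ell^{(j+1)}$ is determined by $Y_{j+1}$, so (I) gives $\mathbb E\,\xi'[Y_{j+1}]=\pi_{j+1}+o(1)$. The vector $\ell^{(j)}$ is determined by $Y_j$, so (II) gives $\mathbb E\,\xi[Y_j]=\pi_j+o(1)$. Summing over $j$,

$$\pi_J\ge\pi_0-2\epsilon-o(1).\tag{10}$$

**Step 3: the teacher gains little hardness elsewhere.** Apply (7) to $F_J$ at $\ell^{\gamma+\epsilon^2}$ and $\ell^{(J)}$. Their difference is $\epsilon^2h-t_J\mathbf 1_{Y_J}$, so

$$\langle\bar x_{F_J}(\ell^{(J)}),h\rangle\le\langle\bar x_{F_J}(\ell^{\gamma+\epsilon^2}),h\rangle+2\epsilon.$$

By (III), the inner product on the right has expectation $\Lambda(\gamma+\epsilon^2)+o(1)$. Together with (8), (9) and (10), this gives

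$$\mathbb E\langle\bar x_{F_J}(\ell^{(J)}),h\rangle\le\pi_J+8\epsilon+o(1).$$

Let $A$ be the batch returned on $(F_J,\ell^{(J)})$, and let $u=\|A\cap Y_J\|$, so that $\mathbb Eu=\pi_J$. Because $\gamma\le\kappa\theta+2\epsilon$ and $t_J\le\epsilon$,

$$\mathbb E\,\ell^{(J)}(A)/k\le\kappa\theta\,\mathbb Eu+12\epsilon+o(1).$$

By (5), $f_J(A)\le1-u+2\epsilon$, and hence

$$F_J(A)/k\le1-\kappa e^{u-1}+2\epsilon.$$

The tangent to $e^{u-1}$ at $u=a$ gives $\theta u-e^{u-1}\le\theta a-\theta$. Therefore

$$\mathbb E\big[\ell^{(J)}(A)+F_J(A)\big]/k\le a\kappa\theta+1-\kappa\theta+14\epsilon+o(1).\tag{11}$$

**Step 4: a hard and diverse batch can be hidden.** Let $R$ contain each element of $U=V_N\setminus Y_J$ independently with probability $1/q$. Unconditionally, $|R|$ is binomial with mean $4k(1-1/q)\ge2k$, so $|R|\ge k$ with probability $1-o(1)$.

Define $\chi(v)=e^{-v}$ for $0\le v\le\tau$ and $\chi(v)=e^{-\tau}(1+\tau-v)_+$ for $v\ge\tau$. This function is nonnegative, nonincreasing, convex and $1$-Lipschitz. Put

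$$F^*(S)=(1-\kappa)|S|+\kappa k\min\Big\{1-\epsilon,\ 1-e^{-f_J(S\setminus R)}\,\chi(\|S\cap R\|)\Big\}.$$

The two factors $e^{-f_J(S\setminus R)}$ and $\chi(\|S\cap R\|)$ are nonnegative, nonincreasing and supermodular in $S$, and so is their product. Hence $F^*$ is monotone submodular. It is normalized, with marginal gains in $[1-\kappa,1]$, so $F^*\in\mathcal F_\kappa$.

The functions $F^*$ and $F_J$ agree on sets blind to $R$ in $U$. If $\|S\cap R\|\le\tau$, the product equals $e^{-f_J(S)}$. If $\|S\cap(U\setminus R)\|\ge B-\tau\ge M$, both minima equal $1-\epsilon$. Apply Lemma 2 conditionally on $Y_J$. Since all batch values lie in $[0,3k]$, the right side of (11) also bounds the teacher's expected value on $(F^*,\ell^{(J)})$, divided by $k$.

On the other hand, every $k$-set $O\subseteq R$ has $\ell^{(J)}(O)\ge\kappa\theta k$. It also has $F^*(O)\ge(1-\epsilon)k$, because $\chi(1)\le\tau\le\epsilon$. As $\max_iF^*(i)\le1$, guarantee (4) now gives

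$$a\kappa\theta+b(1-\epsilon)-o(1)\le a\kappa\theta+1-\kappa\theta+14\epsilon+o(1).$$

For large $k$ this contradicts (6). So (7) fails for some $F,\ell,\ell'$. Applying the construction of Appendix 4.1 to this pair gives the two rest points, with $\mu>ck$ and $2$-Lipschitz losses. □

### 4.6 Proof of Corollary 1

*Proof.* The function $a\mapsto1-\kappa e^{a-1}$ is decreasing. Its fixed point $a^*$ satisfies $(1-a^*)e^{1-a^*}=\kappa$, so $a^*=1-W(\kappa)$.

Since $\max_iF(i)\le\max_{|O|\le k}G_\ell(O)$, Theorem 2 with $a=a^*$ gives a stable polynomial-time teacher of ratio $a^*-\zeta$, for any fixed $\zeta>0$.

Conversely, a teacher of ratio $\alpha>a^*$ satisfies (4) with $a=b=\alpha$, and $\alpha>1-\kappa e^{\alpha-1}$. By Theorem 3, it is either unstable or makes $e^{\Omega(n)}$ queries. □
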